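# On Quasi-Polynomial Dequantization of Hard-Margin Classification with Shallow Quantum Kernels via Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for dequantizing a quantum kernel with random Fourier features (RFF) require a sampling distribution adapted to the kernel, and they look much the same for regression and classification. We show that for shallow circuits the two tasks differ sharply, and that classification needs no knowledge of the kernel. Suppose that data in $d$ dimensions, given to $O(\log d)$ bits per feature, are separated with margin $\gamma$ by the fidelity or projected kernel of some constant-depth circuit. Then an RFF support vector machine with one fixed distribution over sparse frequencies learns the task with $d^{O(\log^4(2/\gamma))}$ features, samples and time. This is polynomial at constant margin and quasi-polynomial at inverse-polynomial margin. It holds for every data distribution, number of qubits and connectivity. In contrast, regression with a depth-three kernel can require $2^{\Omega(\sqrt d)}$ Fourier features, even if arbitrary real frequencies are chosen with full knowledge of the task. We also show that kernel-independent features must be superpolynomially many at inverse-polynomial margin, and that the guarantee fails for deep circuits and for hinge-loss minimization with noisy labels.

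## I. Introduction

Quantum kernel (QK) methods classify data by comparing quantum states that encode the inputs [1]. To judge whether they can be useful, one asks when a classical learner performs equally well. This is the problem of *dequantization*.

Random Fourier features (RFF) [2] are a natural candidate, because many quantum machine learning (QML) models are finite Fourier series. They were first applied to regression with quantum neural networks (QNNs) [3, 4]. Sahebi, Barthe, Suzuki, Holmes and Grossi [5] then treated QKs and support vector machines (SVMs). They found similar sufficient conditions in every setting: the quantum model should have a concentrated spectrum, and the RFF distribution should be aligned with it. As they point out, such a distribution may be impossible to find in practice. Their experiments nevertheless show a simple fixed distribution competing with a quantum SVM (QSVM), and they ask whether kernel-independent distributions can dequantize QML models.

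In this work, we answer this question for shallow circuits and separable data. A single distribution, supported on frequencies with few nonzero entries, matches the QSVM of *every* shallow kernel at quasi-polynomial cost whenever the margin is inverse-polynomial. No alignment or concentration is required. Since the learner never sees the circuit, it also competes with the best kernel that training or architecture search over shallow circuits could produce. Classical simulation of a given circuit does not provide this.

The result cannot be obtained by approximating the quantum decision function. We prove that such an approximation can require $2^{\Omega(\sqrt d)}$ features. Only the sign of the function is cheap to reproduce. Table I summarizes our bounds, and App. A discusses related work.

| | QNN | Fidelity QK |
|---|---|---|
| Regression | $2^{\Omega(d)}$ (Prop. 4) | $2^{\tilde\Theta(\sqrt d)}$ (Prop. 1) |
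| Hard-margin SVM | $2^{\Omega(d)}$ (Prop. 4) | $d^{O(\log^4 d)}$ (Thm. 3) |

**Table I. Results summary.** Worst-case number of Fourier features for constant-depth circuits on $O(d)$ qubits. Features have $O(\log d)$ bits, kernel models have polynomial norm, and regression is to a small constant error. The upper bounds use kernel-independent frequencies. The lower bounds allow task-dependent ones.

## II. Preliminaries

For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the trace, Frobenius and spectral norms. For a random variable $Z$ we write $\|Z\|_{L^t}=(\mathbb E|Z|^t)^{1/t}$.

### A. Classical Framework

*Supervised learning.* Samples $(x,y)$ are drawn independently from an unknown distribution. Inputs are stored to finite precision, so they lie on a grid
$$\mathcal X=\tfrac{2\pi}{W}\{0,1,\dots,W-1\}^d .$$
Real inputs are discussed after Thm. 3. The true risk of a function $g$ is $\mathbb E(g(x)-y)^2$ for regression. For classification, $y=\pm1$ and the true risk is the hinge risk $\mathbb E\max\{0,1-yg(x)\}$.

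*Support vector machines.* Let $k$ be a kernel with $k(x,x)=1$, and let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space (RKHS). A decision function has the form $f=F+b$, with $F$ in the RKHS and $b\in\mathbb R$. The data are *separable with margin $1/R$* if some such $f$ has $\|F\|_k\le R$ and $yf(x)\ge1$ almost surely. We always take $R\ge1$.

*Random Fourier features.* An RFF model with $D$ frequencies is a function
$$g(x)=\beta_0+\sum_{i=1}^D\big(\beta_i\cos(\omega_i\cdot x)+\beta_i'\sin(\omega_i\cdot x)\big).$$
The frequencies are sampled and the coefficients are trained.

**Definition 1 (Sparse sampling).** Let $\Omega_K$ be the set of $\omega\in\{0,\dots,W-1\}^d$ with at most $K$ nonzero entries. Let $p_K$ be the uniform distribution on $\Omega_K$.

A *$K$-junta* is a function of at most $K$ features. By discrete Fourier inversion, the features with frequencies in $\Omega_K$ span exactly the space $\mathcal J_K$ of sums of $K$-juntas on $\mathcal X$. Its dimension is $|\Omega_K|\le(dW)^K$. The product of functions in $\mathcal J_K$ and $\mathcal J_{K'}$ lies in $\mathcal J_{K+K'}$.

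### B. Quantum Framework

*Shallow circuits.* An encoding circuit $U(x)$ on $n$ qubits has a fixed layout of one- and two-qubit gates. Each gate is an arbitrary unitary function of some of the features. This includes Hamiltonian encodings, data re-uploading and nonlinear encodings. We write $|\psi(x)\rangle=U(x)|0^n\rangle$ and $\rho(x)=|\psi(x)\rangle\langle\psi(x)|$.

**Definition 2 (Light-cone size).** The circuit has light-cone size $\Delta$ if the forward light cone of each input qubit, and the backward light cone of each output qubit, contains at most $\Delta$ qubits and depends on at most $\Delta$ features.

When speaking of depth, we assume that each gate depends on $O(1)$ features. A circuit of depth $L$ then has $\Delta=O(2^L)$ for any connectivity, and $\Delta=\mathrm{poly}(L)$ on a lattice of fixed dimension.

*Quantum kernels.* The fidelity kernel is $k(x,z)=|\langle\psi(x)|\psi(z)\rangle|^2$. Its RKHS ball of radius $R$ consists of the functions $\mathrm{Tr}[O\rho(x)]$ with $O$ Hermitian and $\|O\|_2\le R$. The projected kernel [6] is
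$$k(x,z)=\exp\Big(-\kappa\sum_j\|\rho_j(x)-\rho_j(z)\|_2^2\Big),$$
where $\kappa>0$ and $\rho_j$ is the reduced state of qubit $j$.

*Quantum neural networks.* A QNN outputs $\mathrm{Tr}[O\rho(x)]$ with $\|O\|_\infty\le1$.

*RFF dequantization.* As in Refs. [4, 5], we ask for an RFF model whose true risk is within $\epsilon$ of that of the quantum model. We depart from their definition in three ways. We state the cost explicitly instead of requiring it to be polynomial. We allow frequencies outside the spectrum of the encoding. Finally, we clip the trained classifier to $[-1,1]$.

## III. RFF Dequantization of Shallow QML Models

We begin with regression, which shows what approximation of the quantum model can achieve. We then show that classification is far cheaper.

### A. Dequantization for Regression

**Proposition 1 (Cost of QK regression).**

- **Upper bound:** Let $k$ be a fidelity kernel on $n\ge2$ qubits with light-cone size $\Delta$, and let $\|F\|_k\le R$ and $0<\epsilon<1$. Then $F$ is uniformly within $\epsilon$ of a function in $\mathcal J_K$, where $K=O(\Delta\sqrt n\log(2R/\epsilon))$.
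- **Lower bound:** Let $d$ be a large multiple of 8 and $W$ a multiple of 4. There are a depth-three fidelity kernel, a function $F$ with $\|F\|_k=1$, and an input distribution $\mu$ with the following property. Every RFF model $g$ with at most $2^{c\sqrt d}$ real frequencies satisfies $\mathbb E_\mu|g-F|>1/24$. Here $c>0$ is an absolute constant.

The proof is in App. E. With labels $y=F(x)$, the kernel model has zero risk and every such RFF model has risk above $1/576$. The lower bound uses the circuit
$$|\psi(u,v)\rangle=\bigotimes_{j=1}^{d/2}R_Y(-u_j)R_Z(v_j)R_Y(u_j)|0\rangle,\qquad R_P(\theta)=e^{-i\theta P/2}. \tag{1}$$
This kernel is easy to evaluate classically. The bound is therefore a limitation of RFF, and not a quantum advantage.

### B. Dequantization for SVM Classification

#### 1. Quantum SVM

Our main structural result replaces $\sqrt n$ by a quantity that does not grow with the size of the system.

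**Theorem 2 (Sign representation of shallow QSVMs).** There is an absolute constant $C$ such that the following holds. Let $k$ be a fidelity or projected kernel with light-cone size $\Delta$, and let $f=F+b$ with $\|F\|_k\le R$. Set
$$K=\big\lceil C\Delta^6\log^4(2R)\big\rceil. \tag{2}$$
Then some $g\in\mathcal J_K$ satisfies $g\ge1$ wherever $f\ge1$, and $g\le-1$ wherever $f\le-1$.

The value of $K$ is independent of $n$, $d$ and $W$. This leads to the following algorithm.

> **Algorithm 1: Sparse RFF-SVM**
>
> **Input:** Samples $\{(x_i,y_i)\}_{i=1}^m$ and integers $K$, $D$.
>
> 1. Draw $D$ frequencies independently from $p_K$.
> 2. Find an RFF model $g$ with these frequencies such that $y_ig(x_i)\ge1$ for all $i$.
>
> **Output:** The function $g$, clipped to $[-1,1]$.

**Theorem 3 (RFF dequantization of QSVM).** Suppose that some fidelity or projected kernel, unknown to the learner, satisfies:

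- **Shallowness:** its circuit has light-cone size $\Delta$.
- **Separability:** it separates the data with margin $1/R$.

Take $K$ from Eq. (2), let $N=|\Omega_K|\le(dW)^K$, and let $0<\epsilon,\delta\le1/2$. Run Alg. 1 with
$$D=\lceil N\ln(2N/\delta)\rceil,\qquad m=\Theta\Big(\frac{N\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\Big).$$
With probability at least $1-\delta$, its output has hinge risk and misclassification probability at most $\epsilon$. It can be implemented in classical time $\mathrm{poly}(d,D,m)$.

Both theorems are proved in App. D. For $W=\mathrm{poly}(d)$, the cost is polynomial at constant depth and margin. It is quasi-polynomial whenever $\Delta$ and $\log R$ are polylogarithmic in $d$. This covers inverse-polynomial margins for circuits of depth $O(\log\log d)$ with any connectivity, and for circuits of polylogarithmic depth on a lattice.

The grid is no restriction for a fidelity kernel with Hamiltonian encoding on $[0,2\pi)^d$. If the spectral norms of the generators sum to $G$, then $|f(x)-f(x')|\le2RG\|x-x'\|_\infty$. Rounding the inputs to a grid with $W\ge8\pi RG$ therefore loses at most half of the margin.

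The proof has three ingredients. First, a shallow kernel decays with a distance built from local quantities, so one of the two classes lies in $O(R^2)$ small balls. Second, near any one ball the kernel is approximately a sum of small juntas. Third, any distribution on the union of the balls can be localized near a single ball by conditioning on a few features. Linear programming duality combines these facts into one classifier that is correct everywhere.

#### 2. Role of the conditions and QNN-SVM

**Proposition 4 (Limits of the guarantee).** Let $d$ and $W$ be as in the lower bound of Prop. 1.

- **(a) Label noise:** For the kernel of Eq. (1), there is a separable task with the following property. After its labels are flipped independently with probability $1/4$, every unclipped RFF model with at most $2^{c\sqrt d}$ frequencies has hinge risk at least $1/48$ above that of a QSVM with $R=2$.
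- **(b) Quasi-polynomial cost:** Let $1\le t=\lfloor2\log_2R\rfloor\le d$. Suppose a random space of functions, drawn independently of the kernel, separates each task of Thm. 3 having $\Delta=1$ with probability at least $1/2$. Then its dimension cannot always be smaller than $(\binom dt/2)^{1/2}$. For $R=d$ this is $d^{\Omega(\log d)}$.
- **(c) Depth and QNNs:** There is a $\pm1$-valued function that is the output of a depth-three QNN, and also has RKHS norm at most $\sqrt2$ for a one-qubit fidelity kernel of depth $O(d)$. An RFF model needs $2^{\Omega(d)}$ frequencies to reproduce its sign, or to reach squared error $1/2$ under the uniform distribution on its domain.

The proof is in App. E. Part (a) concerns the convex training objective, since the features themselves remain adequate. For arbitrary labels and $0<\eta\le1$, applying Thm. 2 to $f/\eta$ gives a classifier with error at most $\Pr[yf(x)<\eta]$, with $R/\eta$ in place of $R$ in Eq. (2). We do not know how to find it efficiently in general. If the labels of a separable task are flipped independently at a fixed rate below $1/2$, the halfspace learner of Ref. [7] applies to the $0/1$ basis of $\mathcal J_K$ given in App. D. It learns the noiseless labels in time polynomial in $N$ and $1/\epsilon$.

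## IV. Conclusion

On separable data, shallow fidelity and projected kernels with inverse-polynomial margin are all matched by one classical method at quasi-polynomial cost. The method needs only upper bounds on the light-cone size and the inverse margin. The corresponding statement for regression is false, even for frequencies tailored to the task. Showing that Fourier features approximate a quantum model poorly is therefore not enough to show that they classify poorly.

Several questions remain. The junta size in Thm. 2 is $O(\log^4R)$ at constant depth, while the parities in Prop. 4(b) only require $\Omega(\log R)$. Efficient training under adversarial label noise is open. Our theorem also does not cover circuits with long chains of entangling gates, such as the one used in the experiments of Ref. [5]. By Prop. 4(c), an extension to such circuits must use more than a bound on their entanglement.

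## Appendix A: Related Work

*Dequantization.* The RFF guarantees of Refs. [3–5] rest on approximating the quantum decision function. Related approaches use tensor networks [8, 9]. Refs. [10, 11] give evidence that bandwidth-tuned QKs behave like classical kernels, and Ref. [12] constructs surrogates on regions of small angles. We place no restriction on the angles.

*Simulation.* Parent Hamiltonians and polynomial approximation are established tools for shallow circuits [13, 14]. Ref. [14] estimates output probabilities of a given constant-depth circuit to inverse-polynomial error in quasi-polynomial time. A *known* shallow fidelity kernel can therefore already be evaluated classically at that cost. Ref. [15] evaluates kernels built from IQP embeddings. Our contribution is a fixed Fourier feature space that serves all shallow kernels at once, so the kernel need not be known or found.

*Techniques.* Learning through low-degree sign representations follows Ref. [16]. For a set of $M$ points in the Boolean cube, repeated halving and Ref. [17] give a sign representation of degree $O(\log M)$. Our Lem. C.2 extends this halving idea from points to balls. It draws on conditioning arguments from the rounding of semidefinite programs [18] and on the random coordinate tests of locality-sensitive hashing [19]. The lower bounds are applications of known methods from communication complexity [21–24].

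## Appendix B: Locality of Shallow Kernels

We use the following standard consequence of the properties of Chebyshev polynomials $T_t$. For $\Gamma\ge2$, let
$$q(u)=T_t\Big(\frac{\Gamma+1-2u}{\Gamma-1}\Big)\Big/T_t\Big(\frac{\Gamma+1}{\Gamma-1}\Big).$$
The denominator is at least $e^{2t/\sqrt\Gamma}/2$. Also, $|T_t(w)|\le1$ for $|w|\le1$, and $|T_t(w)|\le(2|w|)^t$ otherwise. Hence $q(0)=1$ and
$$|q(u)|\le2e^{-2t/\sqrt\Gamma}\times\begin{cases}1,&1\le u\le\Gamma,\\(8u/\Gamma)^t,&u>\Gamma.\end{cases} \tag{B1}$$

**Lemma B.1 (Decay and local approximation).** Let $k$ be a fidelity or projected kernel with light-cone size $\Delta$. There are pseudometrics $\mathrm{dist}_1,\dots,\mathrm{dist}_n$ on $\mathcal X$ such that each $\mathrm{dist}_j(\cdot,z)$ is a $\Delta^2$-junta and the following holds for
$$\mathrm{dist}=\Big(\sum_j\mathrm{dist}_j^2\Big)^{1/2}.$$
For all $\ell,a\ge1$, there are $r>0$ and an integer $t\in[\ell,\,9a^2\Delta^4\ell^2]$ with these two properties.

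(i) If $\mathrm{dist}(x,z)\ge r$, then $0\le k(x,z)\le e^{-\ell}$.

(ii) For each $z$ there is $P_z\in\mathcal J_{\Delta t}$ such that, for all $x$,
$$|k(x,z)-P_z(x)|\le4e^{-\ell}\Big[1+\Big(\frac{\mathrm{dist}(x,z)}{ar}\Big)^{2t}\Big].$$

*Proof for the projected kernel.* Set $\mathrm{dist}_j(x,z)=\sqrt\kappa\,\|\rho_j(x)-\rho_j(z)\|_2$. This is a $\Delta$-junta in $x$, and $k=e^{-\mathrm{dist}^2}$. Take $r=\sqrt\ell$, which gives (i), and $t=\lceil8a^2\ell\rceil$. Let $P_z$ be the Taylor polynomial of degree $t-1$ in $\mathrm{dist}^2$. Its error is at most
$$\mathrm{dist}^{2t}/t!\le(e\,\mathrm{dist}^2/t)^t\le e^{-t}(\mathrm{dist}/ar)^{2t}.$$

*Proof for the fidelity kernel.* Let $S_j$ be the set of output qubits in the forward light cone of qubit $j$. Let $N_j=\{i:S_i\cap S_j\ne\emptyset\}$. This is the set of input qubits in the backward light cone of $S_j$. We have $|N_j|\le\Delta^2$, and $i\in N_j$ exactly when $j\in N_i$.

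Define
$$h_j(x)=U(x)|1\rangle\langle1|_jU(x)^\dagger,\qquad H(x)=\sum_jh_j(x).$$
For fixed $x$, the $h_j(x)$ are commuting projectors. Each acts on $S_j$ and depends on at most $\Delta$ features. The projector onto the null space of $H(x)$ is $\rho(x)$. Write $e_j=\langle\psi(z)|h_j(x)|\psi(z)\rangle$ and $E=\sum_je_j$.

**Step 1: the distance.** Set
$$\mathrm{dist}_j(x,z)=\min_V\big\|\,|\psi(x)\rangle-V|\psi(z)\rangle\big\|,$$
where $V$ ranges over unitaries acting outside $S_j$, including global phases. These form a group, so $\mathrm{dist}_j$ is a pseudometric.

Factor $U(x)=U_{\rm out}U_{\rm cone}$, where $U_{\rm cone}$ contains the gates in the backward light cone of $S_j$. Then $U_{\rm cone}$ acts on $N_j$ and depends on at most $\Delta^2$ features. The factor $U_{\rm out}$ acts outside $S_j$ and can be absorbed into $V$. Thus $\mathrm{dist}_j(\cdot,z)$ is a $\Delta^2$-junta.

We claim that
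$$E\le\mathrm{dist}(x,z)^2\le2\Delta^2E. \tag{B2}$$
The projector $h_j(x)$ commutes with $V$ and annihilates $|\psi(x)\rangle$. Therefore $\sqrt{e_j}=\|h_j(x)(V|\psi(z)\rangle-|\psi(x)\rangle)\|$ for every $V$, which gives the first inequality.

For the second, let $\Pi=\prod_{i\in N_j}(1-h_i(x))$ and $w=\|\Pi|\psi(z)\rangle\|$. Then $1-w^2\le\sum_{i\in N_j}e_i$. We can write $\Pi|\psi(z)\rangle=wU(x)V'|0^n\rangle$ for a unitary $V'$ acting outside $N_j$. Since $V'$ commutes with $U_{\rm cone}$, this vector equals $wV|\psi(x)\rangle$ with $V=U_{\rm out}V'U_{\rm out}^\dagger$, which acts outside $S_j$. Hence
$$\mathrm{dist}_j^2\le2-2w\le2\sum_{i\in N_j}e_i.$$
Summing over $j$ proves Eq. (B2).

**Step 2: concentration.** Measure all the $h_j(x)$ in the state $|\psi(z)\rangle$. Call the outcomes $Z_j\in\{0,1\}$ and let $Z=\sum_jZ_j$. Then $\mathbb EZ=E$ and $k(x,z)=\Pr[Z=0]$.

The operator $U(z)^\dagger h_j(x)U(z)$ acts on $N_j$, and the input is a product state. Outcomes with pairwise disjoint sets $N_j$ are therefore mutually independent. Each $N_j$ meets at most $\chi=\Delta^4$ of the sets $N_i$, counting itself. Greedy coloring splits the outcomes into $\chi$ classes, each consisting of independent variables. As in Ref. [20], Hölder's inequality across the classes gives
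$$\mathbb Ee^{\lambda Z}\le\exp\big(E(e^{\chi\lambda}-1)/\chi\big)\qquad(\lambda\in\mathbb R).$$
Letting $\lambda\to-\infty$ gives $k(x,z)\le e^{-E/\chi}$. By Eq. (B2), property (i) holds with $r^2=2\Delta^6\ell$.

Taking $\lambda=1/\chi$ gives $\mathbb Ee^{(Z-2E)/\chi}\le1$. Since $\max\{u,0\}^t\le t!\,e^u$, we obtain
$$\|Z\|_{L^t}\le2E+\chi t. \tag{B3}$$

**Step 3: approximation.** Take $t=\lceil4a\Delta^4\ell^2\rceil$ and $\Gamma=16a^2r^2+8\chi t$. Each of the two terms of $\Gamma\ell^2$ is at most $2t^2$, so $2t/\sqrt\Gamma\ge\ell$. Set
$$P_z(x)=\langle\psi(z)|q(H(x))|\psi(z)\rangle=\mathbb E\,q(Z).$$
Expanding the powers of $H(x)$ shows that $P_z\in\mathcal J_{\Delta t}$. By Eqs. (B1)–(B3),
$$|P_z(x)-k(x,z)|\le2e^{-\ell}\Big[1+\Big(\frac{16\,\mathrm{dist}^2+8\chi t}{16a^2r^2+8\chi t}\Big)^t\Big].$$
The fraction is at most $\max\{1,\mathrm{dist}^2/(ar)^2\}$, which proves (ii). ∎

## Appendix C: Localization by Conditioning

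In this appendix we show that a measure on a union of balls can be localized by conditioning on few features. We use only the form of $\mathrm{dist}$ given in Lem. B.1. The first step is a random test that separates two distant points and rarely separates two close ones.

**Lemma C.1 (Random local test).** If $\mathrm{dist}(z,z')>0$, there is a random Boolean $\Delta^2$-junta $\beta$ with $\beta(z)=0$ and $\beta(z')=1$ such that, for all $x,x'$,
$$\Pr[\beta(x)\ne\beta(x')]\le\frac{\mathrm{dist}(x,x')}{\mathrm{dist}(z,z')}.$$

*Proof.* Choose $j$ with probability $\mathrm{dist}_j(z,z')^2/\mathrm{dist}(z,z')^2$, and then choose $u$ uniformly in $(0,\mathrm{dist}_j(z,z'))$. Let $\beta(x)=1$ exactly when $\mathrm{dist}_j(x,z)>u$. By the triangle inequality, the probability of separating $x$ from $x'$ is at most
$$\sum_j\frac{\mathrm{dist}_j(z,z')\,\mathrm{dist}_j(x,x')}{\mathrm{dist}(z,z')^2}.$$
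The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma C.2 (Localization).** Let $\nu$ be a nonzero measure supported on $M\ge2$ balls of radius $r$, and let $T\ge1$ be an integer. There are a point $z$ and a set $A\subseteq\mathcal X$ such that $\nu(A)>0$, the indicator of $A$ is an $O(\Delta^2T\log^2M)$-junta, and
$$\mathbb E_\nu\big[\mathrm{dist}(x,z)^T\mid A\big]\le(C_0r)^T,\qquad C_0=1603.$$

*Proof.* Rescale the distance so that $r=1$, and call the centers $z_1,\dots,z_M$. Give each point in the support of $\nu$ a label $l$ such that it lies within distance 1 of $z_l$. Set
$$J=\lceil\log_{4/3}M\rceil,\qquad L_0=1600,\qquad L_k=L_{k-1}^{4J},\qquad u=16TJ.$$
Note that $L_k^{4T}=L_{k-1}^{u}$ and that $L_1\ge M$.

**The procedure.** We maintain a set $A$, initially $\mathcal X$, and a set of *live* labels, initially all of them. Let $p_l$ be the mass of the points of $A$ with label $l$. Let $p_*$ be the largest $p_l$ among live labels.

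The procedure runs through phases $k=k_0,k_0-1,\dots,1$. During phase $k$, the live centers have diameter at most $L_k$, and we choose $k_0\ge1$ so that this holds initially. In phase $k$, a live label is *heavy* if $p_l\ge L_k^{-4T}p_*$. We repeat the following.

- If the heavy centers have diameter at most $L_{k-1}$, discard the live labels that are not heavy and end the phase. This does not change $A$.
- Otherwise, perform the split described next and remain in the phase.

**A split.** Write $L=L_{k-1}$. Choose heavy labels $i,i'$ with $\mathrm{dist}(z_i,z_{i'})>L$. Draw $s=400u$ independent tests from Lem. C.1 for this pair, and collect them into a map $B:\mathcal X\to\{0,1\}^s$. Then $B(z_i)=0^s$ and $B(z_{i'})=1^s$. For a point $x$ with label $l$, the bits of $B(x)$ differ from those of $B(z_l)$ independently, each with probability at most $1/L$.

For $p_l>0$, let $q_l$ be the fraction of the mass $p_l$ on which $B$ differs from $B(z_l)$ in at least $s/2$ places. Then
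$$\mathbb Eq_l\le2^sL^{-s/2}\le L^{-100u}.$$
By Markov's inequality, all $q_l$ are at most $L^{-50u}$, except with probability $ML^{-50u}\le L^{-u}$.

Let $w$ be the fraction of $p_i$ on which $B=0^s$, and let $w'$ be the fraction of $p_{i'}$ on which $B=1^s$. Drawing one point from each of these two labels gives
$$\mathbb E[ww']\ge(1-2/L)^s\ge e^{-4s/L}\ge e^{-u}>2L^{-u}.$$
Since $ww'\le1$, we can fix a draw for which
$$ww'\ge L^{-u}\qquad\text{and}\qquad q_l\le L^{-50u}\ \text{ for all }l.$$

Define $\theta>0$ by $L^{-2u\theta}=0.9$. For $c\in\{0,1\}$, let $I_c$ be the set of live labels for which $B(z_l)$ differs from $c^s$ in fewer than $s/2$ places. These two sets are disjoint. Choose $c$ so that $I_c$ carries at most half of $\sum_{l\text{ live}}p_l^\theta$, and replace $A$ by $A\cap\{B=c^s\}$.

This has two effects. One of the heavy labels $i,i'$ keeps at least a fraction $L^{-u}$ of its mass, so
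$$p_*^{\rm new}\ge L^{-2u}p_*=L_k^{-8T}p_*. \tag{C1}$$
In addition, each live label outside $I_c$ keeps at most a fraction $L^{-50u}$ of its mass.

**Number of splits.** Consider the potential
$$\Phi=\sum_{l\text{ live}}(p_l/p_*)^\theta\in[1,M].$$
By the two effects above, a split multiplies $\Phi$ by at most $(1/2+0.9^{25})/0.9<3/4$. Passing to the next phase removes terms, preserves $p_*$ and increases $\theta$, so it cannot increase $\Phi$.

There are therefore at most $J$ splits over all phases together, however large $k_0$ is. The final set $A$ has positive mass by Eq. (C1). It is defined by at most $Js=6400\,TJ^2$ tests, each of them a $\Delta^2$-junta.

**The moment bound.** At the end, the live centers have diameter at most $L_0$. Let $z$ be one of them. Points with live labels lie within $L_0+1$ of $z$.

Now consider a label $l$ discarded in phase $k$. At that time $p_l<L_k^{-4T}p_*$, and $p_l$ never increases. By Eq. (C1), all later splits together leave at least a fraction $L_{k-1}^{-8TJ}=L_k^{-2T}$ of $p_*$. Thus, at the end,
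$$p_l\le L_k^{-2T}p_*\le L_k^{-2T}\nu(A).$$
Both $z_l$ and $z$ were live in phase $k$, so points with label $l$ lie within $2L_k$ of $z$. They contribute at most $2^TL_k^{-T}\le2^T/M$ to the conditional moment. The moment is therefore at most $(L_0+1)^T+2^T\le C_0^T$. ∎

## Appendix D: Dequantization of QSVM

### 1. Proof of Thm. 2

Let $\mathcal D=\{x\in\mathcal X:|f(x)|\ge1\}$, and let $\sigma=\operatorname{sign}f$ on $\mathcal D$. If $\sigma$ does not take both values, a constant $g$ suffices. Otherwise $|b|\le R$, because $|F|\le R$ everywhere.

**Step 1: few support vectors.** We use the standard perceptron argument. Let $\phi(x)=(k(\cdot,x),1)$ and $w_*=(F,b)$. Then $\|\phi(x)\|^2=2$ and $\|w_*\|\le\sqrt2R$.

Starting from $w=0$, add $\sigma(x)\phi(x)$ to $w$ whenever some $x\in\mathcal D$ has $\sigma(x)\langle w,\phi(x)\rangle<1$. Each update raises $\langle w,w_*\rangle$ by at least 1 and $\|w\|^2$ by at most 4. By the Cauchy–Schwarz inequality, there are at most $M=\lfloor8R^2\rfloor$ updates. We obtain
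$$f'(x)=\sum_{i=1}^M\alpha_ik(x,z_i)+b',\qquad\alpha_i\in\{-1,0,1\},$$
with $\sigma f'\ge1$ on $\mathcal D$. Changing the signs of both $\sigma$ and $f'$ if necessary, we may assume $b'\le0$.

Apply Lem. B.1 with $\ell=\ln(16M)$ and $a=4C_0$, obtaining $r$ and $t$. If $\sigma(x)=1$, then $k(x,z_i)\ge1/M>e^{-\ell}$ for some $i$. By property (i), all positive points lie in the $M$ balls of radius $r$ around the $z_i$.

**Step 2: duality.** Suppose that no $g\in\mathcal J_K$ satisfies $\sigma g>0$ on $\mathcal D$. Gordan's theorem of the alternative then gives a nonzero measure $\nu\ge0$ on $\mathcal D$ with $\sum_x\nu(x)\sigma(x)g(x)=0$ for all $g\in\mathcal J_K$. Let $\nu_+$ and $\nu_-$ be its restrictions to the positive and negative points. They give the same integral to every function in $\mathcal J_K$. In particular, both are nonzero.

**Step 3: conditioning.** Apply Lem. C.2 to $\nu_+$ with $T=2t$, obtaining $A$ and $z$. The indicator of $A$ is a $K_1$-junta with $K_1=O(\Delta^2t\log^2M)$. Since $t=O(\Delta^4\log^2M)$, a large enough constant in Eq. (2) ensures $K\ge K_1+\Delta^2t$.

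It follows that $\nu_-(A)=\nu_+(A)>0$. Write $\mathbb E_\pm$ for the expectation under $\nu_\pm$ conditioned on $A$. These two expectations agree on $\mathcal J_{\Delta^2t}$. The function $\mathrm{dist}(\cdot,z)^{2t}$ lies in that space, so the localization of $\nu_+$ transfers to $\nu_-$:
$$\mathbb E_\pm\,\mathrm{dist}(x,z)^{2t}\le(C_0r)^{2t}. \tag{D1}$$

**Step 4: contradiction.** We compare $\mathbb E_+k(x,z_i)$ with $\mathbb E_-k(x,z_i)$ for each $i$.

Suppose first that $\mathrm{dist}(z_i,z)\le3C_0r$. Minkowski's inequality and Eq. (D1) give $\mathbb E_\pm\mathrm{dist}(x,z_i)^{2t}\le(ar)^{2t}$. By property (ii),
$$\mathbb E_\pm|k(x,z_i)-P_{z_i}(x)|\le8e^{-\ell}.$$
Since $\mathbb E_+P_{z_i}=\mathbb E_-P_{z_i}$, the two means of $k(\cdot,z_i)$ differ by at most $16e^{-\ell}$.

Suppose instead that $\mathrm{dist}(z_i,z)>3C_0r$. By property (i), $k(x,z_i)\le e^{-\ell}$ unless $\mathrm{dist}(x,z)>2C_0r$. By Eq. (D1), the latter event has probability at most $4^{-t}\le e^{-\ell}$ under either conditional measure. Both means therefore lie in $[0,2e^{-\ell}]$.

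Summing over $i$ gives
$$|\mathbb E_+f'-\mathbb E_-f'|\le16Me^{-\ell}=1.$$
This contradicts $\mathbb E_+f'\ge1$ and $\mathbb E_-f'\le-1$. Hence some $g\in\mathcal J_K$ has $\sigma g>0$ on $\mathcal D$. Since $\mathcal D$ is finite, a multiple of $g$ has $\sigma g\ge1$. ∎

### 2. Proof of Thm. 3

The probability that some frequency in $\Omega_K$ is never drawn is at most $Ne^{-D/N}\le\delta/2$. Suppose all are drawn. The RFF models then form the space $\mathcal J_K$, and Thm. 2 shows that step 2 of Alg. 1 is feasible almost surely.

The sets $\{(x,y):yg(x)\ge1\}$, for $g\in\mathcal J_K$, are preimages of halfspaces in $\mathbb R^N$. They have VC dimension at most $N+1$. By the sample bound for consistent hypotheses [25], the stated value of $m$ ensures the following with probability $1-\delta/2$: every feasible $g$ satisfies $\Pr[yg(x)<1]\le\epsilon/2$. After clipping, the hinge loss is zero when $yg(x)\ge1$ and at most 2 otherwise. This proves both risk bounds.

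For the running time, use the basis of $\mathcal J_K$ formed by the functions
$$\prod_{j\in S}\mathbf 1[x_j=a_j],\qquad|S|\le K,\quad a_j\ne0.$$
In this basis, step 2 is a linear feasibility problem with $N$ variables, $m$ constraints and coefficients in $\{0,\pm1\}$. It can be solved exactly in polynomial time, and the solution can be evaluated in the same basis. No lower bound on the classical margin is needed. ∎

## Appendix E: Bounds for Regression and Limits of the Guarantee

### 1. Proof of Prop. 1

**Upper bound.** Write $F(x)=\mathrm{Tr}[O\rho(x)]$ with $\|O\|_2\le R$. Let $O'$ retain the eigenvalues of $O$ of modulus greater than $\epsilon/2$. Then $\|O-O'\|_\infty\le\epsilon/2$ and $\|O'\|_1\le2R^2/\epsilon$.

The spectrum of $H(x)$ lies in $\{0,\dots,n\}$. Eq. (B1) with $\Gamma=n$ therefore gives $\|q(H(x))-\rho(x)\|_\infty\le2e^{-2t/\sqrt n}$. For $t=\lceil\frac12\sqrt n\ln(8R^2/\epsilon^2)\rceil$, the function $\mathrm{Tr}[O'q(H(x))]\in\mathcal J_{\Delta t}$ is within $\epsilon$ of $F$.

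**Lower bound.** In Eq. (1), restrict to $u_j\in\{0,\pi/2\}$ and $v_j\in\{0,\pi\}$, and regard $u$ and $v$ as bit strings. Up to a phase, the three gates on qubit $j$ multiply to $X$ if both bits are set, and to $I$ or $Z$ otherwise. Hence $F=k(\cdot,0)$ equals 1 if $u$ and $v$ are disjoint and 0 otherwise. It has RKHS norm 1.

An RFF model with $D$ real frequencies, viewed as a matrix indexed by $u$ and $v$, has rank at most $h=2D+1$. We combine the pattern matrix method [22] with a truncation argument.

Let $d=8s$. Rows are indexed by $\xi\in\{\pm1\}^{s\times2}$, and columns by $(i,w)\in\{1,2\}^s\times\{\pm1\}^s$. Index the $4s$ qubits by triples $(j,i',w')$. Set the bit $u_{j,i',w'}$ when $w'\xi_{j,i'}=-1$, and set the bit $v_{j,i',w'}$ when $(i',w')=(i_j,w_j)$. With $\tau_j=w_j\xi_{j,i_j}$, we then have $F=\mathbf 1[\tau=(1,\dots,1)]$.

Every polynomial within $1/3$ of this function of $\tau$ has degree $\Omega(\sqrt s)$ [21]. By linear programming duality, there are $t=\Omega(\sqrt s)$ and a function $\zeta$ on $\{\pm1\}^s$ such that
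$$\mathbb E|\zeta|=1,\qquad\mathbb E[\zeta F]\ge\tfrac13,\qquad\hat\zeta(S)=0\ \text{ for }|S|<t.$$
Here and below, unmarked expectations are uniform.

Consider the integral operator between the uniform $L^2$ spaces of rows and columns with kernel
$$\zeta(\tau)=\sum_S\hat\zeta(S)\prod_{j\in S}w_j\xi_{j,i_j}.$$
Terms with different $S$ have orthogonal row spaces and orthogonal column spaces. The term for $S$ has norm $|\hat\zeta(S)|2^{-|S|/2}$. Since $|\hat\zeta(S)|\le1$, the operator has norm at most $2^{-t/2}$. Every matrix $G$ of rank at most $h$ therefore satisfies
$$\mathbb E[\zeta G]\le2^{-t/2}\sqrt h\,(\mathbb EG^2)^{1/2}. \tag{E1}$$

Let $\mu$ have density $(1+|\zeta|)/2$, and suppose that $\mathbb E_\mu|g-F|\le1/24$. Then $\mathbb E|g|\le2$ and $\mathbb E[|\zeta||g-F|]\le1/12$.

Keep the rows of $g$ whose $L^1$ norm is at most 48. This removes at most a fraction $1/24$ of the rows. By Auerbach's lemma, the row space has a basis $g_1,g_2,\dots$ of unit $L^1$ norm in which each coefficient of any vector is bounded by its $L^1$ norm. Keep the columns where $\sum_l|g_l|\le24h$. This removes at most a fraction $1/24$ of the columns.

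Let $G$ equal $g$ on the remaining rectangle and zero elsewhere. It has rank at most $h$, and its entries are bounded by $1152h$. For any fixed row or column, $\tau$ is uniform. The density $|\zeta|$ thus has uniform marginals and gives mass at most $1/12$ to the complement of the rectangle. It follows that
$$\mathbb E[\zeta G]\ge\tfrac13-\tfrac1{12}-\tfrac1{12}=\tfrac16.$$
Eq. (E1) now gives $h^{3/2}\ge2^{t/2}/6912$, and so $D=2^{\Omega(\sqrt d)}$. ∎

### 2. Proof of Prop. 4

We use Forster's theorem [24]: a real matrix whose entries strictly have the signs of an $a\times b$ sign matrix $\Sigma$ has rank at least $\sqrt{ab}/\|\Sigma\|_\infty$.

**(a)** Take $\mu$ and $F$ from Prop. 1, and use the labels $f=2F-1$. After the flips, $f$ has hinge risk $1/2$. At a point where $f(x)g(x)=\lambda$, the excess hinge risk of $g$ is
$$\tfrac34\max\{0,1-\lambda\}+\tfrac14\max\{0,1+\lambda\}-\tfrac12\ \ge\ \tfrac14|\lambda-1|=\tfrac12\Big|\frac{g+1}2-F\Big|.$$
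Apply Prop. 1 to the RFF model $(g+1)/2$.

**(b)** Let $x$ be uniform on $\{0,\pi\}^d$. For a set $S$ of $t$ features, encode $\bigotimes_{j\in S}R_Y(x_j)|0\rangle$. The observable $Z^{\otimes t}$ has Frobenius norm $2^{t/2}\le R$ and outputs the parity of $S$.

By averaging, some draw of the function space separates at least half of these $\binom dt$ parities. Their sign matrix has orthogonal rows of length $2^d$, so its spectral norm is $2^{d/2}$. Forster's theorem gives the claim.

**(c)** Use the binary inputs from the proof of Prop. 1, with $n=d/2$. Measuring $Z^{\otimes n}$ after the circuit of Eq. (1) gives $(-1)^{u\cdot v}$. Applying all the gates in sequence to one qubit prepares $|u\cdot v\bmod2\rangle$ up to a phase. There, the observable $Z$ gives the same function and has Frobenius norm $\sqrt2$.

The matrix $(-1)^{u\cdot v}$ is a Hadamard matrix of order $2^n$. By Forster's theorem, reproducing its signs requires $2D+1\ge2^{n/2}$. All its singular values are equal, so every approximation of rank $2D+1$ has mean squared error at least $1-(2D+1)/2^n$. ∎
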